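# THE VALUE OF AN EXPERT WHO IS RIGHT SOMEWHERE: MINIMAX REGRET FOR BAYESIAN OPTIMIZATION WITH THE SQUARED EXPONENTIAL KERNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The regret bound stated for trust-aware Bayesian optimization (BO) has the expert-free order $\sqrt{T\gamma_T}$, however reliable the expert is. We determine how far it can be improved for the squared exponential kernel with fixed lengthscale on the unit ball of $\mathbb R^d$. The expert compares points correctly, with a minimum Bradley–Terry slope, on an unknown set of known volume fraction $\rho\in[1/T,1/2]$, and is arbitrary elsewhere. This set may have any shape and may miss the optimum. With enough comparisons, the minimax regret is $\sqrt{T\min\{\gamma_T,1/\rho\}}$, up to logarithmic factors independent of $d$. For fixed $\rho$ and $d\ge 2T$, attaining this rate takes $d^{\Theta(\log T/\log\log T)}$ comparisons. The procedure that attains it uses exhaustive search and has no guarantee when the reliability assumption fails.

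## 1 INTRODUCTION

Experts in experimental design usually know one part of the search space better than the rest. Anonymous (2027) address this by estimating local trust from ranking agreement and using it to gate a human-dependent covariance term. Their Theorem 4.2 states a cumulative regret bound of leading order $\sqrt{T\gamma_T\log T}$, where $\gamma_T$ is the information gain of the objective-only kernel. This is a no-harm statement, and it does not improve with the expert's competence.

It is unclear whether any improvement is possible when the reliable region is small, irregular and far from the optimum. The learner does not know where that region is, and the expert may be equally self-consistent elsewhere. Even a correct ranking of the region leaves the objective values undetermined.

In this work, we show that for the squared exponential kernel the volume of the region determines the worst-case value of the expert, up to logarithms. Two analytic functions that induce the same ordering on a set of positive volume have parallel gradients everywhere. Moreover, the functions whose gradients are parallel to a given nonzero gradient field form a class about as small as a one-variable class. We prove quantitative versions of both facts, together with matching lower bounds.

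**Our contributions.** For the setting of Section 3, we prove the following. (1) For $1/T\le\rho\le1/2$ and enough comparisons, the minimax regret is $\sqrt{T\min\{\gamma_T,1/\rho\}}$ up to dimension-free logarithms. An expert who is right on one percent of the space therefore permits regret $O(\sqrt T\log^2T)$ in every dimension, whereas expert-free regret is linear for $d\ge2T$. (2) For fixed $\rho<1$ and $d\ge2T$, we determine the required number of comparisons up to a constant in the exponent. (3) For fixed $d$ and any fixed $\rho<1$, regret of order $\sqrt{T\log T/\log\log T}$ is unavoidable.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Regret without an expert

For a kernel $k_0$ and unit noise variance, the maximum information gain is
$$\gamma_T=\max_{x_1,\dots,x_T}\tfrac12\log\det(I+K),\qquad K_{ij}=k_0(x_i,x_j).$$
In fixed dimension, elimination algorithms attain regret $\sqrt{T\gamma_T}$ up to logarithms (Li & Scarlett, 2022). For the squared exponential kernel, Iwazaki (2026) proves $\gamma_T=O((\log T)^{d+1}/(\log\log T)^d)$ and sharpens the lower bound of Scarlett et al. (2017) on spheres. Ma & Scarlett (2026) give a general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound. Our Theorem 4.1 has that form as $\rho\to0$, and we do not claim this limit as new.

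### 2.2 Learning from partly reliable comparisons

**Comparisons in BO.** Hvarfner et al. (2022), Adachi et al. (2024) and Xu et al. (2024) prove guarantees that tolerate poor advice. Closest to our goal, Xu et al. (2020a) use biased comparisons to replace $\gamma_T$ by the information gain of a smaller region. They need a bound on the bias near the optimum, which we do not assume. Xu et al. (2020b) remove the curse of dimensionality from regression using a ranking that is approximately correct across the domain.

**List decoding.** When only a minority of the data is reliable, one can still return a short list of hypotheses (Charikar et al., 2017; Karmalkar et al., 2019). We use the usual overlap count from list decoding. Since a ranking does not identify a function, our list consists of subspaces.

**Analytic continuation.** Lemma A.2 is a Remez-type inequality. Its proof follows the classical factorization and ray arguments (Brudnyi & Ganzburg, 1973; Nazarov et al., 2003).

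## 3 PROBLEM FORMULATION

Let $\mathcal X$ be the Euclidean unit ball in $\mathbb R^d$, with $d\ge2$, and let vol be the uniform probability measure on it. Let
$$k_0(x,x')=\exp\big(-\|x-x'\|^2/(2l^2)\big),$$
with RKHS $\mathcal H$ and RKHS unit ball $\mathcal B$. The objective is $f\in\mathcal B$. An evaluation at $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,1)$ noise, and $R_T=\sum_{t\le T}(\max f-f(x_t))$.

**Human knowledge.** The expert has a bounded measurable utility $\pi$ and answers comparisons independently, with
$$P(x\succ x')=\sigma(\pi(x)-\pi(x')),$$
where $\sigma$ is the logistic function. Fix $a\in(0,1]$.

**Assumption 1** ($\rho$-reliability). *There is a measurable set $S$ with $\mathrm{vol}(S)\ge\rho$ such that, for all $x,x'\in S$,*
$$f(x)>f(x')\ \Longrightarrow\ \pi(x)-\pi(x')\ge a\,(f(x)-f(x')).\tag{1}$$

A policy knows $T,\rho,a$ and $k_0$. It makes $T$ evaluations and at most $n$ comparisons, adaptively and in any order. Comparisons incur no regret. Let $\mathcal R(T,d,\rho,n)$ be the minimax value of $\mathbb ER_T$ over pairs $(f,\pi)$ satisfying Assumption 1. We write $n=\infty$ when $\pi$ itself is revealed, which can only reduce the minimax regret.

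**Notation.** We set
$$\kappa_T=\frac{\log T}{\log\log T},\qquad \Lambda_T=\kappa_T\log T,\qquad \varepsilon=T^{-2}.$$
Unless stated otherwise, the constants $c,C$ and the meaning of "large $T$" depend only on $l$ and $a$. The norm $\|\cdot\|_\infty$ is taken over $\mathcal X$.

## 4 METHODOLOGY

We first describe the procedure and then state the bounds. The procedure does not try to locate $S$. It uses the comparisons to remove directions from the RKHS.

### 4.1 Objectives consistent with the expert

For a sufficiently large constant $C_0$, let
$$\zeta=T^{-C_0}(\rho/d)^{C_0\kappa_T},\qquad N=\lceil\zeta^{-4}\rceil.\tag{2}$$
Draw $z_1,\dots,z_N$ independently and uniformly from $\mathcal X$. Compare each pair $2\lceil\zeta^{-3}\rceil+1$ times and record the majority.

Fix a finite $\zeta/4$-net $\mathcal B_0\subset\mathcal B$ in $\|\cdot\|_\infty$. Call $g\in\mathcal B_0$ a *candidate* if $\max g-\min g\ge2\varepsilon$ and there is an index set $I_g$ of size at least $\rho N/2$ such that
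$$i,j\in I_g,\quad g(z_i)>g(z_j)+\zeta\ \Longrightarrow\ \text{the majority prefers }z_i\text{ to }z_j.\tag{3}$$

### 4.2 Kernel projection

Let $m=O(\kappa_T)$ be the integer in Lemma A.3. A *dictionary* is a nonempty list of at most $4/\rho$ tuples, each containing at most $m$ functions from $\mathcal B_0$. Its set of *combinations*, $\mathcal G$, consists of all sums $\sum_ic_if_i$ in which $(f_i)$ is one of the tuples and $c_i\in\varepsilon\mathbb Z\cap[-1,1]$. The dictionary is *valid* if every candidate is within $(2m+1)\varepsilon$ of a combination in $\|\cdot\|_\infty$.

Let $P$ be the orthogonal projection in $\mathcal H$ onto the span of all functions in the dictionary. The projected kernel is
$$\tilde k(x,x')=\langle Pk_0(x,\cdot),k_0(x',\cdot)\rangle_{\mathcal H},$$
and $\tilde\gamma_T$ denotes its maximum information gain. The last step of Algorithm 1 is maximum-variance elimination, as in Li & Scarlett (2022).

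**Algorithm 1** BO with a kernel projected by comparisons

1. Collect the comparisons and find the candidates.
2. Search for a valid dictionary. If none exists, query the origin throughout.
3. Initialize the active set with one maximizer of each function in $\mathcal G$. Set $\beta^{1/2}=m+\sqrt{2\log(2|\mathcal G|T^2)}$.
4. For phases $i=0,1,\dots$, until $T$ evaluations are used:
   - Make $2^i$ queries, each at an active point of largest posterior variance under $\tilde k$, using this phase's data only.
   - Keep the active points whose posterior mean is within $2w_i$ of the largest, where $w_i=\sqrt{3\beta\tilde\gamma_T/2^i}$.

### 4.3 Theoretical analysis

**Theorem 4.1.** *For all $d\ge2$, $T\ge2$ and $0<\rho\le1/2$,*
$$\mathcal R(T,d,\rho,\infty)\ \ge\ c\sqrt{T\min\{1/\rho,\ \gamma_T/\log T\}}.$$

The proof is in Appendix A.1. The hard expert reports the exact values of up to $1/\rho$ plausible objectives, each on its own region. The bound holds with $\pi$ revealed, so it applies to every trust mechanism.

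**Theorem 4.2.** *For large $T$, all $d\ge2$ and $1/T\le\rho\le1$, Algorithm 1 uses at most $T^C(d/\rho)^{C\kappa_T}$ comparisons, all chosen before any feedback. Under Assumption 1,*
$$\mathbb ER_T\ \le\ C\sqrt{T\Lambda_T\min\{\gamma_T,\ \Lambda_T/\rho\}}.$$

The proof is in Appendix A.2. For $1/T\le\rho\le1/2$, the two bounds differ by a factor $O((\log T)^{5/2})$, uniformly in $d$ and $\rho$. Up to such factors, the expert improves the minimax regret exactly when $\rho>1/\gamma_T$. For fixed $d$ and $\rho$, the number of comparisons is polynomial in $T$.

**Theorem 4.3.** *Let $T$ be large, $d\ge2T$ and $\rho\le1-d^{-1/2}$. For every integer $p\ge1$ and every $n\le d^{p/2}$,*
$$\mathcal R(T,d,\rho,n)\ \ge\ \frac{cT}{l^p\sqrt{p!}}.$$

The proof is in Appendix A.3. In this regime, polynomially many comparisons leave the regret linear. Taking $p=\lfloor\kappa_T/2\rfloor$, so that $p!\le\sqrt T$, shows that $d^{\kappa_T/5}$ comparisons leave regret at least $T^{3/4-o(1)}$. For fixed $\rho<1$ and $d\ge2T$, the budget $d^{O(\kappa_T)}$ of Theorem 4.2 is thus optimal up to the constant in its exponent, even among adaptive policies.

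**Theorem 4.4.** *Fix $d\ge2$ and $\rho<1$. For large $T$, with constants that may also depend on $d$ and $\rho$,*
$$\mathcal R(T,d,\rho,\infty)\ \ge\ c\sqrt{T\kappa_T}.$$

The proof is in Appendix A.4. A one-variable search remains even when the expert is reliable on 99% of the space. In particular, the logarithms in Theorem 4.2 cannot all be removed.

## 5 EXAMPLES

**Emulated experts.** Condition (1) is modelled on the synthetic experts of Anonymous (2027). Apart from a small additive perturbation, their Styblinski–Tang expert has utility $0.35$ times the normalized objective on a disc. That disc covers about 3% of their domain and excludes the optimum.

**Matérn kernels.** The improvement fails for the Matérn-$\nu$ kernel. Fix $d$ and $\rho<1$. Place $L\asymp h^{-d}$ disjoint smooth bumps, each of radius $h$ and height $\Delta\asymp h^\nu$, in a ball of volume $1-\rho$. Each bump has RKHS norm at most one, and $\pi=0$ satisfies (1) outside the ball. Lemma A.1 with $T\Delta^2\asymp L$ then gives the usual expert-free lower bound $\Omega(T^{(\nu+d)/(2\nu+d)})$ of Scarlett et al. (2017).

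## 6 CONCLUSION

For the squared exponential kernel on the unit ball, and with enough comparisons, an expert reliable on a known fraction $\rho\in[1/T,1/2]$ replaces $\gamma_T$ by $\min\{\gamma_T,1/\rho\}$, up to logarithms. No policy does better in the worst case. We have not determined the exact logarithmic factors, given an efficient implementation, or treated unknown $\rho$.

## A PROOF

The functions
$$e_\alpha(x)=\frac{x^\alpha}{l^{|\alpha|}\sqrt{\alpha!}}\,e^{-\|x\|^2/(2l^2)},\qquad\alpha\in\mathbb N^d,\tag{4}$$
form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). By Cauchy–Schwarz, every $f\in\mathcal B$ satisfies $\|f\|_\infty\le1$ and extends to an entire function with
$$|f(z)|\le e^{\|z\|^2/l^2},\qquad z\in\mathbb C^d.\tag{5}$$
By Cauchy's estimate, its gradient and the operator norm of its Hessian are at most $C$ on the real ball of radius 2.

### A.1 Proof of Theorem 4.1

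All three lower bounds use the following standard change of measure.

**Lemma A.1.** *Let $f_0\le0$ and $\pi_0$ be functions on $\mathcal X$. Consider instances $(f_0+u_j,\pi_j)$, $j=1,\dots,L$, such that $\max(f_0+u_j)\ge\Delta>0$ and, pointwise,*
$$\sum_ju_j^2\le H,\qquad\sum_j(\pi_j-\pi_0)^2\le H'.$$
*If $16H\le L\Delta^2$ and $TH+nH'\le L$, then every policy has expected regret at least $T\Delta/8$ on some instance. If all $\pi_j=\pi_0$, this also holds for $n=\infty$, with $nH'$ read as zero.*

*Proof.* Call round $t$ good for $j$ if $u_j(x_t)\ge\Delta/2$. Any other round costs at least $\Delta/2$ on instance $j$. Each round is good for at most $4H/\Delta^2\le L/4$ indices.

Let $P_j$ be the law of the history under instance $j$, and $P_0$ its law under $(f_0,\pi_0)$. Bernoulli laws with logits $s,s'$ have divergence at most $(s-s')^2/8$. The chain rule therefore gives
$$\frac1L\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{TH+nH'}{2L}\le\frac12.$$
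By Pinsker's inequality, the average total variation distance is at most $1/2$. Averaged over $j$, the expected fraction of good rounds under $P_j$ is thus at most $1/4+1/2$. The average regret is at least $(T/4)(\Delta/2)$. □

We also use Theorem 1.4 of Marcus et al. (2015). It implies that independent, finitely supported random vectors with $\mathbb E\|v_i\|^2\le1$ and $\sum_i\mathbb Ev_iv_i^\top=I$ satisfy $\|\sum_iv_iv_i^\top\|\le4$ with positive probability. By adding deterministic vectors, the same holds when $\sum_i\mathbb Ev_iv_i^\top\preceq I$.

*Proof of Theorem 4.1.* Let $x_1,\dots,x_T$ attain $\gamma_T$, and define
$$\varphi(x)=k_0(x,\cdot),\qquad A=I+\sum_t\varphi(x_t)\otimes\varphi(x_t),$$
$$\tau(x)=\langle\varphi(x),A^{-1}\varphi(x)\rangle,\qquad\tau=\max_x\tau(x).$$
Let $A_t$ be $A$ without its $t$-th summand. Replacing $x_t$ by $x$ gives determinant $\det(A_t)(1+\langle\varphi(x),A_t^{-1}\varphi(x)\rangle)$. By optimality and $A_t\preceq A$,
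$$s_t:=\langle\varphi(x_t),A_t^{-1}\varphi(x_t)\rangle\ge\tau.$$
Since $s_t\le1$, the Sherman–Morrison formula gives $\tau(x_t)=s_t/(1+s_t)\ge\tau/2$.

Let $\lambda_i\le T$ be the eigenvalues of the Gram matrix. Using $\log(1+\lambda)\le\frac{\lambda}{1+\lambda}(1+\log(1+\lambda))$, we obtain
$$T\tau\ge\sum_t\tau(x_t)=\sum_i\frac{\lambda_i}{1+\lambda_i}\ge\frac{2\gamma_T}{1+\log(1+T)}.\tag{6}$$

Put $L=\lfloor\min\{1/\rho,T\tau/2\}\rfloor$, and first suppose $L\ge128$. The unit vectors $v_t=A^{-1/2}\varphi(x_t)/\sqrt{\tau(x_t)}$ satisfy $\sum_tv_t\otimes v_t\preceq(2/\tau)I$. Apply the quoted theorem, in their span, to $L$ independent uniform draws from them. It yields indices $t_1,\dots,t_L$ with $\|\sum_jv_{t_j}\otimes v_{t_j}\|\le4$. Define
$$u_j=\sqrt{L/(4T\tau)}\;A^{-1/2}v_{t_j}\in\mathcal B.$$
Then, for every $x$,
$$\sum_ju_j(x)^2\le\frac{L}{4T\tau}\cdot4\tau(x)\le\frac LT,\qquad u_j(x_{t_j})\ge\sqrt{\frac L{8T}}.$$

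Partition $\mathcal X$ into $L$ sets of equal volume, and let $\pi=u_j$ on the $j$-th set. Every pair $(u_j,\pi)$ satisfies Assumption 1. Lemma A.1 with $f_0=0$, $H=L/T$ and $\Delta=\sqrt{L/(8T)}$ gives regret at least $c\sqrt{LT}$. By (6), this is the claimed bound.

If $L<128$, then by (6) it suffices to prove regret $c\sqrt T$. Take the odd function $u=e_{(1,0,\dots,0)}/(2\sqrt T)$. Let $\pi=u$ on one half of $\mathcal X$ and $\pi=-u$ on the other, so that both $f=u$ and $f=-u$ satisfy Assumption 1. Their history laws have total variation distance at most $1/2$. On every query sequence, their regrets sum to $2T\max u$. Hence their expected regrets sum to at least $T\max u\ge c\sqrt T$. □

### A.2 Proof of Theorem 4.2

Throughout, $T$ is large. For orthonormal $u,v\in\mathbb R^d$, write
$$J_{uv}=\partial_uf\,\partial_vg-\partial_vf\,\partial_ug,\qquad W(f,g)=\max_{u,v}\|J_{uv}\|_\infty.$$
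For fixed $g$, $W$ is a seminorm in $f$. A set is *$\xi$-concordant* for $(f,g)$ if it contains no pair $x,x'$ with both $f(x)-f(x')>\xi$ and $g(x')-g(x)>\xi$.

**Lemma A.2.** *Fix $b\ge1$. Let $F$ be entire with $|F(z)|\le e^{b(1+\|z\|^2)}$, and suppose $|F(x)|\ge T^{-b}$ at some $x\in\mathcal X$. For $\theta\in(0,1)$, with constants depending only on $b$:*

*(i) For each $y\in\mathcal X$, the set of $t\in[0,1]$ with $|F(x+t(y-x))|<T^{-C}\theta^{C\kappa_T}$ has length at most $\theta$.*

*(ii) $\mathrm{vol}\{|F|<T^{-C}(\theta/d)^{C\kappa_T}\}\le\theta$.*

*Proof.* The function $G(t)=F(x+t(y-x))$ satisfies $|G|\le T^{10b}$ on the complex disc $|t|\le\sqrt{\log T}$. Let $w_1,\dots,w_\nu$ be its zeros in $|t|<2$, with multiplicity. Jensen's formula gives
$$\nu\le\frac{11b\log T}{\log(\sqrt{\log T}/2)}\le C\kappa_T.$$
Factor
$$G(t)=U(t)\prod_{j\le\nu}\frac{2(t-w_j)}{4-\bar w_jt}.$$
On $|t|<2$, the function $U$ has no zeros and $|U|\le T^{10b}$. Also $|U(0)|\ge T^{-b}$. Harnack's inequality for $10b\log T-\log|U|$ gives $|U|\ge T^{-23b}$ on $|t|\le1$.

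Remove from $[0,1]$ the intervals of radius $\theta/(2\nu)$ around the points $\mathrm{Re}\,w_j$. Their total length is at most $\theta$. At the remaining points, each factor in the product has modulus at least $\theta/(6\nu)$. Since $(6\nu)^\nu\le T^C$, this proves (i).

For (ii), use polar coordinates at $x$. On each segment from $x$ to the boundary, the parameter $t\in[0,1]$ has conditional density $d\,t^{d-1}\le d$. Apply (i) with $\theta/d$. □

The next lemma is where the dimension disappears.

**Lemma A.3.** *There are a constant $b_1$ and an integer $m\le C\kappa_T$ with the following property. For each $g\in\mathcal B$ with $\max_{\mathcal X}\|\nabla g\|\ge\varepsilon$, there is a linear map $\Phi:\mathcal H\to\mathbb R^m$ such that*
$$f\in\mathcal B,\quad W(f,g)\le T^{-b_1},\quad\Phi f=0\ \Longrightarrow\ \|f\|_\infty\le\varepsilon.$$

*Proof.* Let $\|\nabla g\|$ attain its maximum $G\ge\varepsilon$ at $x_0$, and put $u=\nabla g(x_0)/G$.

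*Step 1: a ball on which $\nabla g$ is nearly constant.* Let $Q$ be the Taylor polynomial of $g$ at the origin, of degree $q=\lceil3\log T\rceil$. By (5) and Cauchy's estimate, the homogeneous part of $g$ of degree $j$ has modulus at most $C(\|z\|/6)^j$. Hence $|g-Q|\le CT^{-3}$ on the complex ball of radius 2. The gradient and Hessian of $g-Q$ therefore have norm at most $\varepsilon$ on $\mathcal X$.

Kellogg's inequality (1928) states that a real polynomial of degree at most $q$, bounded by 1 on the Euclidean unit ball, has gradient norm at most $q^2$ there. Applied to the directional derivatives of $Q$, it gives
$$\|\nabla^2g\|\le q^2(G+\varepsilon)+\varepsilon\le3q^2G\quad\text{on }\mathcal X.$$
Set $r=1/(24q^2)$ and $x_1=(1-r)x_0$. The ball $B(x_1,r)$ lies in $\mathcal X$, within distance $2r$ of $x_0$. On this ball,
$$\|\nabla g-Gu\|\le G/4.\tag{7}$$

*Step 2: from a segment to a ball.* Let $\Phi f$ list the first $m$ Taylor coefficients of $t\mapsto f(x_1+tu)$ at zero, and let $f$ satisfy the hypotheses. By (5) and the Schwarz lemma, $|f(x_1+tu)|\le Cr^m$ for $|t|\le r$.

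Write a point of $B(x_1,r/4)$ as $x=x_1+tu+sv$, where $v\perp u$ is a unit vector and $0\le s\le r/4$. Follow the level curve of $g$ defined by
$$\omega(0)=x,\qquad\omega'=-v+\frac{\partial_vg}{\partial_ug}(\omega)\,u.$$
By (7), its speed is at most $4/3$ while it is in $B(x_1,r)$. It therefore stays in that ball up to time $s$, when it reaches the line $x_1+\mathbb Ru$. Along the curve, $(f\circ\omega)'=J_{uv}/\partial_ug$, and $\partial_ug\ge3\varepsilon/4$. Thus
$$|f|\le Cr^m+T^{2-b_1}\quad\text{on }B(x_1,r/4).\tag{8}$$

*Step 3: from the ball to $\mathcal X$.* Suppose $|f(x)|>\varepsilon$ at some $x\in\mathcal X$. On the segment from $x$ to $x_1$, all parameters $t\ge1-r/8$ give points of $B(x_1,r/4)$. By Lemma A.2(i) with $\theta=r/16$, one of these points has
$$|f|\ge T^{-C}(r/16)^{C\kappa_T}\ge T^{-C_1}.$$
The last inequality uses $\log(1/r)=O(\log\log T)$. The constant $C_1$ does not depend on $m$ or $b_1$.

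Take $b_1=C_1+3$ and $m=\lceil(C_1+1)\kappa_T\rceil$. Since $r\le1/\log T$, the right side of (8) is at most $CT^{-C_1-1}$. This is a contradiction for large $T$. □

**Lemma A.4.** *There is a constant $C_2$ with the following property. Let $f,g\in\mathcal B$ have a $\xi$-concordant measurable set $E\subset\mathcal X$ of volume at least $\theta\in(0,1)$. If $\xi\le T^{-C_2}(\theta/d)^{C_2\kappa_T}$, then $W(f,g)\le T^{-b_1}$.*

*Proof.* Suppose $\|J_{uv}\|_\infty>T^{-b_1}$ for some $u,v$. By (5) and Cauchy's estimate, Lemma A.2 applies to $J_{uv}$ with $b=\max\{b_1,1+4/l^2\}$. So
$$E'=\{x\in E:|J_{uv}(x)|\ge\eta\},\qquad\eta=T^{-C}\big(\theta/(2d)\big)^{C\kappa_T}\le1/d,$$
has volume at least $\theta/2$.

Tile each plane parallel to $\mathrm{span}(u,v)$ by squares of side $h=c_0\eta$, where $c_0$ is a small constant. The squares meeting $\mathcal X$ lie in the ball of radius $1+2h$, and $(1+2h)^d\le2$. By Fubini's theorem, some square $Q$ satisfies
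$$\mathrm{area}(E'\cap Q)\ge\theta h^2/4.$$

At a point of $E'\cap Q$, the $2\times2$ derivative of $(f,g)$ within the plane has determinant of modulus at least $\eta$ and entries bounded by $C$. Its least singular value is thus at least $c_1\eta$. Let $w$ be the unit vector that it maps to a positive multiple of $(1,-1)$. For small $c_0$, the Hessian bound gives
$$\partial_wf\ge c_1\eta/2,\qquad\partial_wg\le-c_1\eta/2\qquad\text{throughout }Q.$$
By concordance, each line parallel to $w$ meets $E\cap Q$ in a set of diameter at most $2\xi/(c_1\eta)$. Hence $\theta h^2/4\le Ch\xi/\eta$, that is, $\xi\ge c\theta\eta^2$. This contradicts the hypothesis when $C_2$ is large. □

**Lemma A.5.** *Let $\theta\in(0,1)$, $\zeta\le\min\{c\theta,1/T\}$ and $N=\lceil\zeta^{-4}\rceil$. With probability at least $1-1/T$, the following holds for all $f,g\in\mathcal B$. If at least $\theta N$ of the points $z_i$ form a $\zeta$-concordant set, then some $4\zeta$-concordant measurable set has volume at least $\theta/2$.*

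*Proof.* Use the coordinates $p=f+g$ and $q=f-g$ of Minty (1962). A set is $\xi$-concordant exactly when all its pairs satisfy
$$|q(x)-q(x')|\le|p(x)-p(x')|+2\xi.\tag{9}$$
Fix a $\zeta$-net $\Psi$, of size at most $e^{C/\zeta}$, inside the class of 1-Lipschitz functions $[-2,2]\to[-2,6]$.

Let $I$ index the concordant sample points, and put
$$\psi_0(s)=\min_{i\in I}\{q(z_i)+|s-p(z_i)|\}.$$
This function belongs to the class above. By (9), $|q-\psi_0(p)|\le2\zeta$ at the points indexed by $I$. Some $\psi\in\Psi$ therefore has $|q-\psi(p)|\le3\zeta$ at these points.

Let $\chi:\mathbb R\to[0,1]$ be $1/\zeta$-Lipschitz, equal to one on $[-3\zeta,3\zeta]$, and zero outside $[-4\zeta,4\zeta]$. The Rademacher complexity of $\mathcal B$ is at most $N^{-1/2}$. For fixed $\psi$, the contraction inequality then bounds that of $\{\chi(q-\psi(p)):f,g\in\mathcal B\}$ by $4/(\zeta\sqrt N)$.

Apply symmetrization, McDiarmid's inequality and a union bound over $\Psi$. With probability at least $1-1/T$, the sample mean of every such function exceeds its integral by at most
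$$\frac8{\zeta\sqrt N}+\sqrt{\frac{C/\zeta+\log T}{2N}}\le C\zeta\le\theta/2.$$
For the function found above, the sample mean is at least $\theta$. So $\{|q-\psi(p)|\le4\zeta\}$ has volume at least $\theta/2$. By (9), this set is $4\zeta$-concordant. □

*Proof of Theorem 4.2.* The number of comparisons is at most $\zeta^{-12}$, which has the stated form. Put $\theta=\rho^2/25$. Since $\theta/(2d)\ge(\rho/d)^7$, a large $C_0$ in (2) makes Lemma A.5 applicable, and also Lemma A.4 with parameters $4\zeta$ and $\theta/2$.

*Step 1: three events.* Each of the following fails with probability at most $1/T$.

- The conclusion of Lemma A.5 holds.
- At least $\rho N/2$ sample points lie in $S$. Chernoff's bound gives failure probability at most $e^{-\rho N/8}$.
- The majority is correct on every pair of sample points in $S$ whose objective values differ by more than $\zeta/2$. By (1) and Hoeffding's inequality, the failure probability is at most $N^2e^{-c/\zeta}$.

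Since $R_T\le2T$, failures contribute at most 6 to the expected regret. Assume that all three events hold.

Choose $f^\circ\in\mathcal B_0$ within $\zeta/4$ of $f$. It satisfies (3) on the indices of the sample points in $S$. If $f^\circ$ is not a candidate, then $\max f-\min f\le3\varepsilon$ and $R_T\le3/T$. We may therefore assume that it is a candidate.

*Step 2: a valid dictionary exists.* Take a maximal family of candidates $g_1,\dots,g_L$ whose index sets overlap pairwise in fewer than $\theta N$ indices. Any $\lceil4/\rho\rceil\le5/\rho$ such sets would have a union of size at least $2N-N/2>N$. Hence $L\le4/\rho$.

By maximality, every candidate $g$ has $|I_g\cap I_{g_j}|\ge\theta N$ for some $j$. Assign $g$ to one such $j$. By (3), the common sample points are $\zeta$-concordant for $(g,g_j)$. Lemmas A.5 and A.4 give $W(g,g_j)\le T^{-b_1}$.

Since $g_j$ has oscillation at least $2\varepsilon$ and $\mathcal X$ has diameter 2, Lemma A.3 supplies a map $\Phi_j$. Among the candidates assigned to $j$, choose $f_1,\dots,f_{m'}$, with $m'\le m$, whose images under $\Phi_j$ form a maximum-volume basis of the span of all their images. This is a barycentric spanner (Awerbuch & Kleinberg, 2008).

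By Cramer's rule, each candidate $g$ assigned to $j$ has $\Phi_jg=\sum_ic_i\Phi_jf_i$ with $|c_i|\le1$. The function $(g-\sum_ic_if_i)/(m+1)$ satisfies all three hypotheses of Lemma A.3. Therefore
$$\Big\|g-\sum_ic_if_i\Big\|_\infty\le(m+1)\varepsilon.$$
Rounding the coefficients adds at most $m\varepsilon$. These $L$ tuples form a valid dictionary.

*Step 3: the projected problem.* For any valid dictionary, some $\tilde f\in\mathcal G$ satisfies $\|f-\tilde f\|_\infty\le\delta:=(2m+2)\varepsilon$. The norm of $\tilde f$ in the RKHS of $\tilde k$ is at most $m$, and one of its maximizers is initially active.

The kernel $k_0-\tilde k$ is positive semidefinite, and $\tilde k$ has rank at most $4m/\rho$. Also $|\mathcal G|\le(4/\rho)(3T^2)^m$ and $\rho\ge1/T$. It follows that
$$\tilde\gamma_T\le\min\{\gamma_T,\ C\Lambda_T/\rho\},\qquad\beta\le C\Lambda_T.\tag{10}$$
The evaluation histories under $f$ and $\tilde f$ have total variation distance at most $\delta\sqrt T/2$. Computing the expectation of $R_T$ as though the observations came from $\tilde f$ changes it by at most $\delta T^{3/2}\le1$. We do so from now on.

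*Step 4: elimination.* Let $\hat\mu$ and $\hat\sigma^2$ be the posterior mean and variance at the end of a complete phase $i$. Each query maximized the current variance, and variances only decrease. The variances at the queried points sum to at most $2\tilde\gamma_T/\log2$. Hence $\hat\sigma^2(x)\le3\tilde\gamma_T/2^i$ at every active point.

The queries of a phase do not depend on that phase's noise. So $\hat\mu(x)-\tilde f(x)$ is conditionally Gaussian, with mean of modulus at most $m\hat\sigma(x)$ and variance at most $\hat\sigma^2(x)$ (Vakili et al., 2021). By a union bound, with probability at least $1-1/T$ all these errors are at most $w_i$, in all phases.

On this event, the maximizer of $\tilde f$ survives, and each query in phase $i+1$ has regret at most $4w_i+2\delta$ for $f$. Therefore
$$\mathbb ER_T\le C+\sum_{i:\,2^i\le T}2^{i+1}\cdot4w_i\le C+C\sqrt{T\beta\tilde\gamma_T}.$$
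Substituting (10) completes the proof. □

### A.3 Proof of Theorem 4.3

*Proof.* Let $b_p=l^{-p}/\sqrt{p!}$, so that $b_p^2\le e^{1/l^2}$. Writing $x^{(j)}$ for the $j$-th coordinate, define for $j=1,\dots,d$
$$u_j(x)=b_p\,(x^{(j)})^pe^{-\|x\|^2/(2l^2)},\qquad S_j=\{|x^{(j)}|\le d^{-1/4}\},\qquad\pi_j=u_j\mathbf 1_{S_j}.$$
By (4), $u_j\in\mathcal B$. Each coordinate has second moment at most $1/d$ under vol, so $\mathrm{vol}(S_j)\ge1-d^{-1/2}$. Thus $(u_j,\pi_j)$ satisfies Assumption 1.

We have $\max u_j\ge\Delta:=b_pe^{-1/(2l^2)}$. Using $\sum_\alpha e_\alpha^2=1$ and $\|x\|\le1$,
$$\sum_ju_j^2\le H:=\min\{1,b_p^2\},\qquad\sum_j\pi_j^2\le H':=e^{1/l^2}d^{-(p-1)/2}.$$
For large $T$ and $d\ge2T$, we have $16H\le d\Delta^2$ and
$$TH+nH'\le d/2+e^{1/l^2}\sqrt d\le d.$$
Lemma A.1 with $L=d$ and $f_0=\pi_0=0$ gives regret at least $T\Delta/8$. □

### A.4 Proof of Theorem 4.4

*Proof.* Constants may now depend on $d$ and $\rho$. All functions will depend on $x$ only through $s=\|x\|^2$. Choose $s_0\in(0,1)$ so that $S=\{s\ge s_0\}$ has volume at least $\rho$. Put $w(s)=e^{-s/(2l^2)}$ and $p=\lfloor\kappa_T/4\rfloor$.

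Let $\ell_j$ be the Lagrange polynomials of the $p$ Chebyshev nodes of the first kind on $[0,1]$. Discrete orthogonality of the Chebyshev polynomials $\mathsf T_i$ gives Fejér's bound
$$\sum_j\ell_j(s)^2=\frac1p\Big(1+2\sum_{i=1}^{p-1}\mathsf T_i(2s-1)^2\Big)\le2.$$
A number $L\ge cp$ of the nodes lie in $[0,s_0/2]$. For these nodes, define
$$\Delta=w(1)\sqrt{\frac L{8T}},\qquad u_j=\frac{2\Delta\,\ell_jw}{w(1)},\qquad f_0=-p^3\Delta\,(s/s_0)^pw,\qquad\pi=2f_0.$$

*Norm.* The function $(f_0+u_j)/w$ is a polynomial in $s$ of degree at most $p$, bounded by $C^p\Delta$ on $[0,1]$. Its coefficients are therefore at most $C^p\Delta$, for a larger $C$. Expanding into monomials and using (4) gives $\|s^iw\|_{\mathcal H}\le d^il^{2i}\sqrt{(2i)!}$. Hence
$$\|f_0+u_j\|_{\mathcal H}\le(Cp)^p\Delta\le T^{1/4+o(1)}\Delta\le1.$$

*Reliability.* On $[s_0,1]$, we have $-f_0'\ge p^3\Delta w(1)$ for large $p$. Markov's polynomial inequality gives $|u_j'|\le Cp^2\Delta\le|f_0'|/2$. So $f_0+u_j$ decreases strictly in $s$ on this interval, and $\pi$ decreases at least as fast. This is condition (1) on $S$.

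*Testing.* At the $j$-th node, $f_0+u_j\ge(2-p^32^{-p})\Delta\ge\Delta$. Everywhere, $\sum_ju_j^2\le H:=L/T$. Finally, $16H\le L\Delta^2$ once $L\ge128/w(1)^2$. Lemma A.1 gives regret at least $T\Delta/8\ge c\sqrt{T\kappa_T}$. □
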